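# A Two-Tour Proof of the 1/2 z-Approximation for the Directed TSP

Claude

*Autonomous unpublished manuscript*

## Abstract

Hassin and Khuller proved that in a complete directed graph with arbitrary arc costs one can find, in polynomial time, a tour whose cost is at most the average of the costs of a best and a worst tour. Their proof patches a minimum cycle cover at random, compares the result in expectation with a second random tour, and then derandomizes. We give a shorter proof that is deterministic throughout. After computing the cover, the algorithm makes one comparison involving four arcs and returns the cheaper of two explicit tours. The analysis consists of one identity and one exchange of two arcs. Cutting each cycle into three pieces instead of two also gives their factor of 1/3 for complete undirected graphs.

## 1 Introduction

When costs are unrestricted, the ratio between a computed solution and an optimal one may say little, since adding a constant to the objective changes it. An alternative, studied by Zemel [7] and by Demange and Paschos [2] among others, is to locate the solution between the best and the worst. For a minimization problem with best and worst solutions $S_{min}$ and $S_{max}$, an *$\alpha$ z-approximation* is a polynomial time algorithm whose output $S$ satisfies

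$$c(S)\le c(S_{min})+\alpha\,\bigl(c(S_{max})-c(S_{min})\bigr).$$

The same guarantee is also called a *differential ratio* of $1-\alpha$.

The main theorem of Hassin and Khuller [4] gives $\alpha=\frac12$ for the DIRECTED TRAVELING SALESMAN PROBLEM (TSP). They delete a random arc from each cycle of a minimum cycle cover and join the resulting paths. They then construct a second random tour whose expected excess over the cover is twice as large. Finally, they remove the randomness one cycle at a time by the method of conditional expectations. We know of no other proof for the directed case.

More is known for the undirected problem. The factor $\frac13$ appears in [4] and in Monnot [5]. Escoffier and Monnot [3] improved it to $\frac14+O(1/n)$, and Amano and Makino [1] to $\frac14$.

In this note we reprove the directed theorem without a probability space or a derandomization step. We exhibit two tours which together use exactly the arcs of the minimum cover and of one other cycle cover, and this other cover costs no more than some tour. Once the minimum cover is known, the algorithm needs only $O(n)$ further operations on a graph with $n$ vertices.

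Two of the ingredients are borrowed. The plan of patching a minimum cover and certifying the result by an expensive tour is that of [4]. The device of choosing labels so that two leftover cycles can be merged without lowering the cost is used by Amano and Makino [1, inequality (10) and Lemma 6], whose work builds on [3]. Their construction traverses paths in both directions, and so relies on symmetric costs. What we add is a pair of tours suited to directed graphs: each cycle is cut into two pieces, and the two tours visit the pieces in opposite orders without reversing any arc.

## 2 The traveling salesman problem

We are given a complete directed graph on $n\ge2$ vertices, without loops, and with arbitrary rational arc costs $c(u,v)$. We assume neither non-negativity nor the triangle inequality. We treat minimization; the maximization version follows by negating the costs.

A *cycle cover* is a collection of vertex-disjoint directed cycles that contains every vertex. A *tour* is a cycle cover with one cycle. The only outside fact needed for the directed theorem is that a minimum cost cycle cover can be computed in polynomial time, because this is an assignment problem [6].

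A path may consist of a single vertex. For disjoint paths $P$ and $Q$, the *link* $P\to Q$ is the arc from the last vertex of $P$ to the first vertex of $Q$, and $c(P,Q)$ is its cost.

**Algorithm:**

1. Compute a minimum cost cycle cover $C$, with cycles $C_1,\dots,C_l$. If $l=1$, return $C$.

2. Cut each cycle $C_i$ into two paths $A_i$ and $B_i$ by deleting any two of its arcs. Interchange the names $A_1$ and $B_1$ if necessary, so that
$$c(A_1,B_2)+c(B_1,A_2)\;\le\;c(A_1,A_2)+c(B_1,B_2).\tag{1}$$
(The interchange swaps the two sides of (1).)

3. Return the cheaper of the two tours
$$S=A_1B_1\,A_2B_2\cdots A_lB_l,\qquad S'=B_1A_1\,B_2A_2\cdots B_lA_l .$$

**Theorem 2.1** *The algorithm returns a tour of cost at most $\frac12\bigl(c(S_{min})+c(S_{max})\bigr)$. Hence it is a deterministic $\frac12$ z-approximation for the directed TSP.*

**Proof:** Every tour is a cycle cover, so $c(C)\le c(S_{min})$. This settles the case $l=1$. Let $l\ge2$, and read subscripts modulo $l$.

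The links of $S$ and $S'$ together are $A_i\to B_i$ and $B_i\to A_i$, which join the paths into $C$, and $A_i\to B_{i+1}$ and $B_i\to A_{i+1}$, which join them into another cycle cover $W$. Therefore

$$c(S)+c(S')=c(C)+c(W).\tag{2}$$

It remains to show that $c(W)\le c(S_{max})$. Each link of $W$ advances the subscript and switches the letter. So if $l$ is odd, $W$ is a tour. If $l$ is even, $W$ consists of two cycles, one through $A_1$ and one through $B_1$. Exchanging the successors of $A_1$ and $B_1$ merges these cycles into a tour, and by (1) it does not lower the cost. ∎

**Remark:** In [4] the bound is first stated for the expected cost of the random tour $S_{good}$ described in the introduction. That form also follows from (2). Choose the ordered pair $(A_i,B_i)$ uniformly and independently in each cycle, and skip the renaming. Then each of $S$ and $S'$ omits a uniformly random arc from every cycle, so each is distributed as $S_{good}$. By symmetry, the two sides of (1) have the same expectation. Thus the exchange preserves the expected cost of $W$, and taking expectations in (2) gives $2\,\mathbb E\,c(S_{good})\le c(S_{min})+c(S_{max})$.

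### 2.1 Longer cycles and the undirected problem

Longer cycles can be cut into more pieces, and the same argument then gives a better bound. Theorem 2.1 does not depend on this subsection.

**Theorem 2.2** *Let $k\ge2$. Given a cycle cover $C$ in which every cycle has at least $k$ vertices, one can find in polynomial time a tour of cost at most $\frac{k-1}{k}\,c(C)+\frac1k\,c(S_{max})$.*

**Proof:** If $C$ is a tour, return it. Otherwise let its cycles be $C_1,\dots,C_l$, and cut each $C_i$ into $k$ paths $P_i^0,\dots,P_i^{k-1}$, numbered in their order along the cycle. Read subscripts modulo $l$ and superscripts modulo $k$. Put

$$m_s=\sum_{j=0}^{k-1}c\bigl(P_1^j,P_2^{j+s}\bigr).$$

Rotating the superscripts on $C_2$ shifts the sequence $(m_s)$ cyclically, so we may arrange that $m_1$ is its smallest term.

For each $j$, obtain $S_j$ from $C$ by replacing, for every $i$, the link $P_i^j\to P_i^{j+1}$ by $P_i^j\to P_{i+1}^{j+1}$. Then $S_j$ enters $C_i$ at $P_i^{j+1}$, goes all the way around it, and moves on to $C_{i+1}$. So $S_j$ is a tour. We return the cheapest of these $k$ tours.

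Let $W$ be the cycle cover that joins the paths by the links $P_i^j\to P_{i+1}^{j+1}$, for all $i$ and $j$. Each link of $C$ lies in $k-1$ of the tours, and each link of $W$ lies in one. Therefore

$$\sum_{j=0}^{k-1}c(S_j)=(k-1)\,c(C)+c(W).$$

It remains to show that $c(W)\le c(S_{max})$. Let $s=2-l$, and in $W$ replace the $k$ links $P_1^j\to P_2^{j+1}$ by the links $P_1^j\to P_2^{j+s}$. The cost changes by $m_s-m_1\ge0$. In the new cover, following $l$ links from $P_1^j$ leads to $P_1^{j+s+l-1}=P_1^{j+1}$. So all the paths $P_1^j$ lie on one cycle. Every cycle of the new cover contains one of these paths, and hence the new cover is a tour. ∎

**Corollary 2.3** *There is a deterministic $\frac13$ z-approximation for the TSP in complete undirected graphs with at least three vertices and arbitrary rational edge costs.*

**Proof:** A minimum cost 2-factor, that is, a spanning subgraph of a simple graph with all degrees equal to two, can be computed in polynomial time [6]. Its cost is at most $c(S_{min})$, and each of its cycles has at least three vertices. Replace every edge of the graph by two opposite arcs of the same cost, orient each cycle of the 2-factor, and apply Theorem 2.2 with $k=3$. ∎

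## 3 Concluding remarks

Two small examples show that the algorithm has no slack. Both have vertices $a_1,b_1,a_2,b_2$, and all arcs not mentioned cost 0. In both, the 2-cycles $a_1b_1$ and $a_2b_2$ form a minimum cover, and we take $A_i=a_i$ and $B_i=b_i$. The best tours cost 0, as $a_1b_1b_2a_2$ does, and the worst cost 2, as $a_1a_2b_1b_2$ does.

First give cost 1 to the arcs $(a_1,b_2)$, $(b_2,a_1)$, $(b_1,a_2)$ and $(a_2,b_1)$. Without the renaming in Step 2, both $S$ and $S'$ would be worst tours. So the comparison (1) cannot be dropped.

Now give cost 1 only to $(b_2,a_1)$ and $(a_2,b_1)$. Then (1) holds and $c(S)=c(S')=1$. So the factor $\frac12$ is tight for this algorithm.
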